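\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{float}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The sharp restricted isometry threshold for sparse recovery from few Hessian columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thresholding and subspace-Newton methods see the $k$-sparse least-squares problem in $\mathbb{R}^n$ through gradients at sparse points and a few columns of the Hessian. For every integer $t\geq2$, we determine the exact range of the restricted isometry constant $\delta_{tk}$ in which this information suffices. Let $\theta_1=\sqrt{1-1/t}$ be the sharp bound for $\ell_1$ minimization, and let $\theta_2=(1+\theta_1)/(3-\theta_1)>\theta_1$. Given a fixed bound $\delta_{tk}\leq\delta<\theta_2$, a new deterministic algorithm recovers every $k$-sparse vector exactly, and stably under noise, from $O(k)$ Hessian columns in total. Its remaining cost is $2^{O(k)}n$ operations. If only $\delta_{tk}\leq\theta_2$ is known, every deterministic method based on this information must use more than $n-2k$ coordinates in the worst case. For fixed relative accuracy, the number of gradient evaluations at $O(k)$-sparse points that deterministic methods need is $O(1)$ below $\theta_1$, $\Theta(k)$ strictly between $\theta_1$ and $\theta_2$, and $\Omega(n/k)$ from $\theta_2$ on.
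\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$ be a measurement matrix, and let $y=Ax+\nu$ be noisy measurements of a vector $x$ with at most $k$ significant entries. We study the recovery of $x$ through the problem
\begin{align}\label{model}
\min_{z\in\mathbb{R}^n}\Big\{f(z):=\frac12\|y-Az\|_2^2:~\|z\|_0\leq k\Big\},
\end{align}
where $\|z\|_0$ counts the nonzero entries of $z$.

Many algorithms for \eqref{model} alternate between a gradient at a sparse point and a computation on $O(k)$ coordinates. They include iterative hard thresholding (IHT) \cite{BD08}, hard thresholding pursuit (HTP) \cite{F11}, subspace pursuit \cite{DM09}, CoSaMP \cite{NT09} and Newton HTP \cite{ZXD21}. Their guarantees are usually compared through the restricted isometry constants of $A$. Typical conditions are $\delta_{3k}<1/\sqrt3$ for HTP \cite{F11}, and $\delta_{3k}<(\sqrt5-1)/2$ for IHT and $\delta_{4k}<0.5102$ for CoSaMP \cite{ZL23}. The benchmark is $\ell_1$ minimization, for which Cai and Zhang \cite{CZ14} proved the sharp bound $\delta_{tk}<\sqrt{1-1/t}$ for $t\geq4/3$. See \cite{DG09} for the earlier counterexamples at $t=2$, and \cite{Z26} for the LASSO. Exhaustive search works whenever $\delta_{2k}<1$, but it reads the whole matrix and examines $\binom nk$ supports. The obstructions in \cite{FKT15,AS21,LMW26} describe how the output sparsity must grow with a large restricted condition number, and they do not locate a threshold for exact recovery.

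Sun, Meng and Zhao \cite{SMZ26} observed that HTP uses only the $k$ largest entries of the gradient. They combined this sparse descent direction with a Newton step on the same coordinates, and proved that the resulting algorithm, SDSNT, converges when $\delta_{3k}\leq\sqrt{3/20}$. Their work raises a question that does not depend on any particular update rule: \emph{how far can sparse gradients and a small part of the Hessian take us, and what does the Hessian add?} We answer it for every integer order $t\geq2$, allowing a method to read the Hessian columns indexed by its working set. The answer involves two numbers,
\begin{align}\label{thresholds}
\theta_1=\sqrt{1-\frac1t},\qquad \theta_2=\frac{1+\theta_1}{3-\theta_1}.
\end{align}
\begin{center}
\begin{tabular}{c|ccc}
 & $\delta_{2k}$ & $\delta_{3k}$ & $\delta_{4k}$\\ \hline
$\theta_1$ & $1/\sqrt2\approx0.7071$ & $0.8165$ & $0.8660$\\
$\theta_2$ & $(7+4\sqrt2)/17\approx0.7445$ & $0.8319$ & $0.8744$
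\end{tabular}
\end{center}
Suppose that a fixed bound $\delta_{tk}\leq\delta$ is known. Implied constants may depend on $t$ and $\delta$.
\begin{itemize}
\item If $\delta<\theta_2$, then $O(k)$ Hessian columns suffice to solve \eqref{model} within a constant factor, for every $y$. In particular they give exact recovery from accurate measurements, whatever the magnitudes of the nonzero entries (Theorem \ref{thm-main}).
\item If $\delta\geq\theta_2$, then a deterministic method that learns about $f$ through gradients and Hessian columns must use more than $n-2k$ coordinates in the worst case. A randomized one must use $\Omega(n/k)$ (Theorem \ref{thm-lower2}). This covers all the thresholding algorithms above, with any stepsize, momentum or memory.
\item For fixed relative accuracy, $O(1)$ sparse descent steps suffice if $\delta<\theta_1$. If $\delta>\theta_1$, every deterministic method needs $\Omega(k)$ gradients, even at dense points (Theorem \ref{thm-first}).
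\end{itemize}
In terms of the restricted condition number $(1+\delta)/(1-\delta)$, the two thresholds are $(\sqrt t+\sqrt{t-1})^2$ and $(\sqrt t+\sqrt{t-1})^2+1$. Thus, for deterministic methods, passing from $o(k)$ gradients to $O(k)$ Hessian columns gains exactly one unit of condition number.

Besides reading these columns, our algorithm performs $2^{O(k)}n$ operations. We know of no published guarantee beyond $\theta_1$ with a running time of the form $F(k)\,\mathrm{poly}(m,n)$. Our bound is polynomial only for $k=O(\log n)$ and its constants are large, so the result is a theoretical one.

Section \ref{sec-pre} fixes the model and describes the algorithm. Section \ref{sec-conv} proves its recovery guarantee, and Section \ref{sec-opt} shows that both thresholds are sharp. Section \ref{sec-concl} concludes.

\section{Preliminary and algorithm}\label{sec-pre}

\subsection{Preliminary}

Put $N=\{1,\dots,n\}$ and $\overline S=N\setminus S$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns of $A$ indexed by $S$. The set $\mathcal L_l(z)$ indexes the $l$ largest magnitudes of $z$, with ties broken by index, and $\one$ is the all-ones vector. Throughout, $t\geq2$ is an integer and $n\geq2tk$.

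\begin{Def}\emph{\cite{CT05}}
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\geq0$ for which $(1-\delta)\|z\|_2^2\leq\|Az\|_2^2\leq(1+\delta)\|z\|_2^2$ whenever $\|z\|_0\leq s$.
\end{Def}

Fix $\delta\in(0,1)$. After $A$ and $y$ are divided by $\sqrt{1+\delta}$, the condition $\delta_{tk}\leq\delta$ becomes
\begin{align}\label{rip}
\lambda\|z\|_2^2\leq\|Az\|_2^2\leq\|z\|_2^2\quad\text{for }\|z\|_0\leq tk,\qquad \lambda:=\frac{1-\delta}{1+\delta}.
\end{align}
All algorithms and proofs use this normalization. With $\gamma:=(\sqrt t+\sqrt{t-1})^{-2}=(1-\theta_1)/(1+\theta_1)$, we have
\begin{align}\label{equiv}
\delta<\theta_1\iff\lambda>\gamma,\qquad\qquad
\delta<\theta_2\iff\lambda>\frac{\gamma}{1+\gamma}=\frac{1-\theta_1}2.
\end{align}

\begin{Def}\label{def-oracle}
A \emph{method} knows $n,k,t,\delta$ and learns about $(A,y)$ only through adaptive \emph{evaluations}. An evaluation at $z$ returns $f(z)$ and $\nabla f(z)$. The method \emph{touches} an index if that index lies in the support of an evaluated point. Computation between evaluations is unrestricted.
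\end{Def}

The evaluation at $0$ gives $\|y\|_2$ and $A^Ty$. One more evaluation, at the $i$th coordinate vector, gives the $i$th column of the Hessian $A^TA$. A Newton step or an orthogonal projection on a set $R$ can therefore be computed by touching only $R$. Started from zero, each of the thresholding algorithms named in the introduction, including SDSNT, touches $O(k)$ indices per iteration.

The columns indexed by $R$ also carry information about the other coordinates. Let $P_R$ be the orthogonal projector onto the range of $B=[y,A_R]$, and put
\begin{align}\label{fR}
f_R(z):=\frac12\|P_R(y-Az)\|_2^2=\frac12(B^Ty-B^TAz)^T(B^TB)^\dagger(B^Ty-B^TAz).
\end{align}
Once these columns have been read, $f_R$ is known on all of $\mathbb{R}^n$. Its Hessian $A^TP_RA$ is an approximation of Nystr\"om type \cite{WS01}.

We use two known tools. The first is a form of the Frank--Wolfe method \cite{FW56} with uniform averaging.

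\begin{Lem}\label{lem-avg}
Let $L$ be a matrix, $r$ a vector, and $\mathcal D\ni0$ a compact set with $\|Lw\|_2\leq\beta$ on $\mathcal D$. Put $w_1=0$ and
\[
e_l=\frac1l\sum_{i=1}^lw_i,\qquad w_{l+1}\in\arg\max_{w\in\mathcal D}\langle L^T(r-Le_l),w\rangle .
\]
If $\|r-Lw^*\|_2\leq\sigma$ for some $w^*\in\mathcal D$, then $\|r-Le_M\|_2\leq\sigma+(2\beta+\sigma)/\sqrt M$ for every $M\geq1$.
\end{Lem}
\emph{Proof.} Let $b=2\beta+\sigma$, so that $\|r-Lw\|_2\leq b$ on $\mathcal D$. The vectors $d_l=l(r-Le_l)$ satisfy $d_{l+1}=d_l+r-Lw_{l+1}$ and
\[
\langle d_l,r-Lw_{l+1}\rangle\leq\langle d_l,r-Lw^*\rangle\leq\sigma\|d_l\|_2 .
\]
Hence $\|d_{l+1}\|_2^2\leq(\|d_l\|_2+\sigma)^2+b^2$, and induction gives $\|d_l\|_2\leq l\sigma+b\sqrt l$. ~~$\Box$

The second is the inequality behind \cite[Theorem 2.1]{CZ14}. It is needed only in Theorem \ref{thm-first}(i). We recall the argument of \cite{CZ14} because we apply it to approximate minimizers.

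\begin{Lem}\emph{\cite{CZ14}}\label{lem-CZ}
Assume \eqref{rip} with $\lambda>\gamma$. If $\|x\|_0\leq k$, $\sigma>0$ and $\|z\|_1\leq\|x\|_1+\sigma\sqrt k$, then $\|z-x\|_2\leq C(\|A(z-x)\|_2+\sigma)$, where $C$ depends only on $t$ and $\lambda$.
\end{Lem}
\emph{Proof.} Put $h=z-x$, $S=\supp(x)$ and $b=\|h_S\|_2+\sigma$, so that $\|h_{\overline S}\|_1\leq b\sqrt k$. Let $\alpha=b/((t-1)\sqrt k)$. Write $h=h^1+h^2$, where $h^1$ keeps the entries on $S$ and the $l\leq(t-1)k$ other entries of magnitude above $\alpha$. Then $\|h^2\|_\infty\leq\alpha$ and $\|h^2\|_1\leq((t-1)k-l)\alpha$. By \cite[Lemma 1.1]{CZ14}, such a vector is the mean of a random vector $u$ with $\supp(u)\subseteq\supp(h^2)$, $\|u\|_0\leq(t-1)k-l$ and $\|u\|_\infty\leq\alpha$. In particular $\|u\|_2^2\leq b^2/(t-1)$.

The number $\mu=\sqrt{\gamma(t-1)}$ satisfies $1-2\mu=\gamma$, and expanding the squares gives
\[
\E\|A(h^1+\mu u)\|_2^2-\E\|A(\gamma h^1-\mu u)\|_2^2=4\mu(1-\mu)\langle Ah^1,Ah\rangle .
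\]
With $X=\|h^1\|_2$, \eqref{rip} now yields $(\lambda-\gamma^2)X^2-(1-\lambda)\gamma(X+\sigma)^2\leq X\|Ah\|_2$. The coefficient of $X^2$ is $(1+\gamma)(\lambda-\gamma)>0$, so $X=O(\|Ah\|_2+\sigma)$. Finally, $\|h^2\|_2\leq b\leq X+\sigma$. ~~$\Box$

\subsection{Algorithm}

A thresholding method enlarges its support using the gradient at its current estimate. We instead look for sparse vectors that nearly annihilate the model $f_R$, and then read their columns. Such a candidate has a part $g$ inside the working set and a part $e$ outside it. Candidates that miss the unknown support have nearly orthogonal residuals. We shall see that, below $\theta_2$, a suitably chosen sequence of them cannot be long.

The algorithm has one parameter $\eta\leq1/4$, with $1/\eta$ an integer. Set
\[
D=\lceil2/\sqrt\lambda\,\rceil,\qquad M=(3D/\eta)^2,\qquad J=t+1/\eta,\qquad K=(D/\eta)^2 .
\]
Let $R$ be a working set and $x^p$ a $k$-sparse iterate supported in $R$, with $\Delta=\|y-Ax^p\|_2>0$. The inner parts $g$ are taken from the grid
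\begin{align}\label{grid}
\mathcal N=\Big\{(x^p)_T+\frac{\eta\Delta}{\sqrt k}\,a:~T\subseteq R,~|T|\leq k,~a\in\mathbb{Z}^n,~\supp(a)\subseteq T,~\|a\|_1\leq\frac{Dk}\eta\Big\}.
\end{align}

\begin{algorithm}[H]
\caption{Probe$(R,x^p,q,\beta)$}\label{alg-probe}
Form $\mathcal N$ from the input set $R$ and put $R_0=R$. For $j=1,\dots,J$:
\begin{itemize}
\item[S1.] For each $g\in\mathcal N$, compute the average $e(g)=e_M$ of Lemma \ref{lem-avg} with $L=P_{R_{j-1}}A$, $r=y-Ag$ and
\[
\mathcal D=\{w:~\supp(w)\cap R_{j-1}=\emptyset,~\|w\|_0\leq\min\{q,k-\|g\|_0\},~\|w\|_2\leq\beta\}.
\]
Call $g$ \emph{admissible} if
\begin{align}\label{admissible}
\|y-Ag-P_{R_{j-1}}Ae(g)\|_2\leq5\eta\Delta .
\end{align}
If no $g$ is admissible, return $R_{j-1}$.
\item[S2.] Let $I_j=\{i\geq1:~j-t<i<j\}$. Choose an admissible $g^j$ that \emph{maximizes}
\begin{align}\label{select}
\Big\|(y-Ag^j)+\sum_{i\in I_j}(y-Ag^i)\Big\|_2 .
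\end{align}
Put $e^j=e(g^j)$. Form $R_j$ by adding to $R_{j-1}$ the supports of the $M$ directions averaged in $e^j$, and read the new Hessian columns.
\end{itemize}
Return $R_J$.
\end{algorithm}

In S1 we have $L^T(r-Le_l)=-\nabla f_{R_{j-1}}(g+e_l)$. Each new direction can thus be taken as a multiple of the largest entries of this vector outside $R_{j-1}$. It is a sparse descent direction as in \cite{SMZ26}, but for the model \eqref{fR}. The quantities in \eqref{admissible} and \eqref{select} also depend only on columns already read.

\begin{algorithm}[H]
\caption{Projected Hessian pursuit (PHP)}\label{alg-php}
Start with $R=\emptyset$ and $x^0=0$. In round $p=0,1,\dots$, put $\Delta=\Delta_p=\|y-Ax^p\|_2$. If $\Delta=0$, output $x^p$ and stop. Otherwise set $q=1$.
\begin{itemize}
\item[S1.] Perform $K$ sweeps. A sweep replaces $R$ by the union of the sets Probe$(R,x^p,q,\beta)$ over $\beta\in\{\eta\Delta,2\eta\Delta,\dots,D\Delta\}$.
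\item[S2.] Compute
\begin{align}\label{pursuit}
x^+\in\arg\min\{f(z):~\supp(z)\subseteq R,~\|z\|_0\leq k\}.
\end{align}
If $\|y-Ax^+\|_2\leq\Delta/2$, set $x^{p+1}=x^+$ and begin the next round. Otherwise, if $q<k$, double $q$ and go to S1; if $q\geq k$, output $x^p$ and stop.
\end{itemize}
\end{algorithm}

Step \eqref{pursuit} selects a support by its objective value, in the spirit of optimal $k$-thresholding \cite{Z20}. Here it involves only $O(k)$ variables.

\section{Global convergence}\label{sec-conv}

The following lemma is the core of the paper. It shows that a probe with the right radius finds a definite part of the missing signal.

\begin{Lem}\label{lem-probe}
Assume \eqref{rip} with $\delta<\theta_2$. There is $\eta_0=\eta_0(t,\delta)>0$ such that the following holds for $\eta\leq\eta_0$. Let $x^p$ be $k$-sparse and supported in $R$, with $\Delta=\|y-Ax^p\|_2>0$. Let a $k$-sparse vector $x$ and a set $Q\subseteq N$ satisfy
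\begin{align}\label{hyp}
\|y-Ax\|_2\leq\eta\Delta,\qquad\|x_{\overline Q}\|_2\leq\eta\Delta,\qquad|Q\setminus R|\leq q .
\end{align}
Then $\|x_{\overline R}\|_2\leq D\Delta$. Suppose also that $\|x_{\overline R}\|_2\geq\Delta/4$, and let $\beta$ be the least multiple of $\eta\Delta$ with $\beta\geq\|x_{\overline R}\|_2$. Then $R^+=\mathrm{Probe}(R,x^p,q,\beta)$ satisfies
\[
\|x_{R^+\setminus R}\|_2>\eta\Delta .
\]
\end{Lem}
\emph{Proof.} By scaling, take $\Delta=1$. Since $x-x^p$ is $2k$-sparse, \eqref{rip} gives
\begin{align}\label{radius}
\|x_{\overline R}\|_2\leq\|x-x^p\|_2\leq(1+\eta)/\sqrt\lambda\leq D .
\end{align}
Thus $1/4\leq\beta\leq D$. Assume, for a contradiction, that $\|x_{R^+\setminus R}\|_2\leq\eta$. Below, the constants in $O(\eta)$ depend only on $t$ and $D$.

{\bf Firstly, the true vector supplies an admissible candidate at every step.}
Let $T=\supp(x)\cap R$, and round the entries of $(x-x^p)_T$ towards zero to multiples of $\eta/\sqrt k$. By \eqref{radius}, this gives $g^*\in\mathcal N$ with $\supp(g^*)\subseteq T$ and $\|g^*-x_R\|_2\leq\eta$. Put $w^*=x_{Q\setminus R^+}$ and $r^*=y-Ag^*$. The vector
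\[
x-g^*-w^*=(x_R-g^*)+x_{R^+\setminus R}+x_{\overline{Q\cup R^+}}
\]
is $k$-sparse, and each of its three terms has norm at most $\eta$. Therefore
\begin{align}\label{truth}
\|Aw^*-r^*\|_2\leq4\eta,\qquad\beta-3\eta\leq\|w^*\|_2\leq\beta .
\end{align}
Moreover, $w^*$ vanishes on $R^+$ and $\|w^*\|_0\leq\min\{q,k-\|g^*\|_0\}$. So at every step it belongs to the set $\mathcal D$ associated with $g^*$. Since $P_{R_{j-1}}r^*=r^*$, Lemma \ref{lem-avg} bounds the left side of \eqref{admissible} for $g^*$ by $4\eta+3D/\sqrt M=5\eta$. Hence $g^*$ is always admissible, and all $J$ steps are performed. Writing $r^j=y-Ag^j$ and $s^j=r^j+\sum_{i\in I_j}r^i$, we obtain from \eqref{select} that
\begin{align}\label{optimism}
\Big\|r^*+\sum_{i\in I_j}r^i\Big\|_2\leq\|s^j\|_2 .
\end{align}

{\bf Secondly, we split the chosen candidates into orthogonal parts.}
For the analysis only, let $w^1,\dots,w^J$ be independent, with $w^j$ uniform among the $M$ directions averaged in $e^j$. Then $\E w^j=e^j$, and $g^j+w^j$ is $k$-sparse. The supports of $w^*,w^1,\dots,w^J$ are disjoint from each other and from $R$. Define
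\[
\zeta^j=(I-P_{R_{j-1}})Ae^j,\qquad\xi^j=\zeta^j+A(w^j-e^j).
\]
By \eqref{admissible},
\begin{align}\label{split}
\|Aw^j-r^j-\xi^j\|_2\leq5\eta .
\end{align}
The vector $\zeta^j=\E\xi^j$ is orthogonal to the range of $P_{R_{j-1}}$. This range contains $\zeta^i$ for $i<j$. It also contains $r^*$ and \emph{all} of $r^1,\dots,r^J$, because every element of $\mathcal N$ is supported in the input set $R$. By independence,
\begin{align}\label{orth}
\E\langle\xi^i,\xi^j\rangle=0\quad(i\neq j),\qquad\E\langle\xi^j,r^i\rangle=\E\langle\xi^j,r^*\rangle=0\quad(\text{all }i,j).
\end{align}
Put $V_j=\E\|w^j\|_2^2$ and $W_j=\E\|\xi^j\|_2^2$. Since $\|\zeta^j\|_2\leq\|Ae^j\|_2$, we have $W_j\leq\E\|Aw^j\|_2^2\leq V_j\leq\beta^2$. Thus $Z_j:=V_j-W_j$ lies in $[0,D^2]$.

{\bf Thirdly, we apply each side of \eqref{rip} to a test vector.}
Fix $j$ with $t\leq j\leq J$. Then $I_j$ has $t-1$ elements, and we write $I_j^+=I_j\cup\{j\}$. The vector $u=\sum_{i\in I_j^+}w^i$ is $tk$-sparse, with $\E\|u\|_2^2=\sum_{i\in I_j^+}V_i\leq tD^2$. By \eqref{split}, $Au$ is within $5t\eta$ of $s^j+\sum_{i\in I_j^+}\xi^i$. The upper bound in \eqref{rip}, together with \eqref{orth}, gives
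\begin{align}\label{upper}
\|s^j\|_2^2\leq\sum_{i\in I_j^+}Z_i+O(\eta).
\end{align}

For the lower bound, take $a=\sqrt{\gamma/t}$ and $b=\sqrt{\gamma/(t-1)}$. The definition of $\gamma$ gives $ta+(t-1)b=1$. Consider
\[
v=w^*-b\sum_{i\in I_j}w^i+(a+b)\sum_{i\in I_j}(g^*-g^i).
\]
Its support is covered by those of the $t$ vectors $g^*+w^*$ and $g^i+w^i$, $i\in I_j$. So $v$ is $tk$-sparse. Keeping only its entries outside $R$, we get
\[
\E\|v\|_2^2\geq\|w^*\|_2^2+b^2\sum_{i\in I_j}V_i .
\]
Now $A(g^*-g^i)=r^i-r^*$ and $(t-1)(a+b)=1-a$. By \eqref{truth} and \eqref{split}, $Av$ is therefore within $5t\eta$ of
\[
a\Big(r^*+\sum_{i\in I_j}r^i\Big)-b\sum_{i\in I_j}\xi^i .
\]
By \eqref{orth} and \eqref{optimism}, the mean square norm of this vector is at most $a^2\|s^j\|_2^2+b^2\sum_{i\in I_j}W_i$, which is $O(1)$ by \eqref{upper}. The lower bound in \eqref{rip} and \eqref{truth} then give
\begin{align}\label{lower}
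\lambda\beta^2+\lambda b^2\sum_{i\in I_j}V_i\leq a^2\|s^j\|_2^2+b^2\sum_{i\in I_j}W_i+O(\eta).
\end{align}

{\bf Finally, we average over the steps.}
Insert \eqref{upper} and $W_i=V_i-Z_i$ into \eqref{lower}, and use $b^2\sum_{i\in I_j}V_i\leq\gamma\beta^2$. With $\omega:=\lambda-\gamma(1-\lambda)$, the result is
\begin{align}\label{telescope}
\omega\beta^2\leq\gamma\Big(\frac1t\sum_{i\in I_j^+}Z_i-\frac1{t-1}\sum_{i\in I_j}Z_i\Big)+O(\eta).
\end{align}
Sum the expression in parentheses over $j=t,\dots,J$. Each $Z_i$ with $t\leq i\leq J-t+1$ occurs $t$ times in the first sum and $t-1$ times in the second, so it cancels. At most $2t$ indices remain, each with a coefficient of at most $1$. Since $J-t+1>1/\eta$, averaging \eqref{telescope} gives
\[
\omega/16\leq\omega\beta^2\leq2tD^2\eta+O(\eta).
\]
Here $\omega>0$, because by \eqref{equiv} this is exactly the condition $\delta<\theta_2$. The last inequality is false for sufficiently small $\eta$. ~~$\Box$

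We can now prove the main theorem. Its column count involves neither $n$ nor the magnitudes of the nonzero entries.

\begin{Thm}\label{thm-main}
Let $t\geq2$ be an integer, let $\delta<\theta_2$, and fix a parameter $\eta=\eta(t,\delta)\leq\eta_0$. There is $C=C(t,\delta)$ with the following property. For every $A$ with $\delta_{tk}\leq\delta$ and every $y\in\mathbb{R}^m$, PHP terminates with a $k$-sparse vector $\widehat x$ such that
\begin{align}\label{approx}
\|y-A\widehat x\|_2\leq\frac1\eta\min_{\|z\|_0\leq k}\|y-Az\|_2 .
\end{align}
It uses the evaluation at $0$, at most $Ck$ Hessian columns, and at most $C^kn$ further arithmetic operations, comparisons and square roots.
\end{Thm}
\emph{Proof.} Let $x$ be a global minimizer of \eqref{model} and $\sigma=\|y-Ax\|_2$. Call a round with $\Delta_p>0$ \emph{regular} if $\sigma\leq\eta\Delta_p$. One execution of S1 in PHP adds at most $C_0q$ indices to $R$, where $C_0=KDJM/\eta$. Put $\tau_l=\|x_{\overline{\mathcal L_l(x)}}\|_2$ for $0\leq l\leq k$, so that $\tau_k=0$.

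{\bf Firstly, every regular round succeeds.}
Let $i$ be the least index with $\tau_i\leq\eta\Delta_p$. Put $Q=\mathcal L_i(x)$ and $q_p=|Q\setminus R|\leq k$, where $R$ is the working set at the start of the round. At that moment $x^p$ solves \eqref{pursuit}, so
\[
\Delta_p\leq\|y-Ax_R\|_2\leq\sigma+\|x_{\overline R}\|_2 .
\]
If $q_p$ were zero, the right side would be at most $2\eta\Delta_p$. Hence $q_p\geq1$.

Suppose that the round reaches a value $q\geq q_p$. Then \eqref{hyp} holds, and it remains true as $R$ grows. By Lemma \ref{lem-probe}, each sweep that starts with $\|x_{\overline R}\|_2\geq\Delta_p/4$ lowers $\|x_{\overline R}\|_2^2$ by more than $\eta^2\Delta_p^2$. This quantity is initially at most $D^2\Delta_p^2=K\eta^2\Delta_p^2$. So after $K$ sweeps we have $\|x_{\overline R}\|_2<\Delta_p/4$, and
\[
\|y-Ax^+\|_2\leq\|y-Ax_R\|_2\leq(\eta+1/4)\Delta_p\leq\Delta_p/2 .
\]
The round therefore succeeds with some $q<2q_p$, and it adds at most $4C_0q_p$ indices.

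{\bf Secondly, the numbers $q_p$ have sum $O(k)$.}
The $q_p$ smallest entries of $x$ on $Q$ have norm at most $\|x_{Q\setminus R}\|_2\leq D\Delta_p$. Hence $\tau_{i-q_p}\leq(D+1)\Delta_p$. By the minimality of $i$, each of the $q_p$ indices $l=i-q_p,\dots,i-1$ satisfies
\begin{align}\label{window}
\eta\Delta_p<\tau_l\leq(D+1)\Delta_p .
\end{align}
Since $\Delta_{p+1}\leq\Delta_p/2$, a fixed $l\in\{0,\dots,k-1\}$ satisfies \eqref{window} in at most $C_1=1+\log_2((D+1)/\eta)$ rounds. Thus $\sum_pq_p\leq C_1k$ over the regular rounds. In particular, there are at most $C_1k$ of them.

Any other round with $\Delta_p>0$ has $\sigma\leq\Delta_p<\sigma/\eta$. There are at most $C_1$ such rounds, and each adds at most $4C_0k$ indices. So PHP terminates with $|R|\leq8C_0C_1k$. It stops only when $\Delta_p=0$ or in a round that is not regular, which proves \eqref{approx}.

{\bf Finally, we count operations.}
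There are $O(k)$ calls to Probe. Each grid \eqref{grid} has at most $2^{|R|}2^{2k+Dk/\eta}=2^{O(k)}$ elements. By \eqref{fR}, computing $e(g)$ and the quantities in \eqref{admissible} and \eqref{select} takes $\mathrm{poly}(k)\,n$ operations for each $g$. Problem \eqref{pursuit} is solved $O(k)$ times, each time through at most $2^{|R|}$ least-squares problems in at most $k$ variables. The total is $2^{O(k)}n$. ~~$\Box$

\begin{Rem}
Let $y=Ax+\nu$ with arbitrary $x$ and $\nu$, and put $S=\mathcal L_k(x)$ and $\nu'=\nu+Ax_{\overline S}$. Comparing with $z=x_S$ in \eqref{approx} gives, in the original scaling,
\[
\|\widehat x-x_S\|_2\leq\frac{1+1/\eta}{\sqrt{1-\delta}}\,\|\nu'\|_2 .
\]
In particular, $\widehat x=x$ when $x$ is $k$-sparse and $\nu=0$. If $A$ is stored explicitly, the columns cost $O(kmn)$ operations, so the whole algorithm takes $O(kmn)+2^{O(k)}n$.
\end{Rem}

\section{Optimality}\label{sec-opt}

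In this section an \emph{instance} is a pair $(A,x)$ with $\delta_{tk}\leq\delta$, $\|x\|_0\leq k$ and $y=Ax$, where $A$ may have any number of rows. A method \emph{succeeds} if its output satisfies $\|\widehat x-x\|_2\leq\|x\|_2/2$. Both lower bounds follow the resisting-oracle principle of \cite{NY83}.

The first construction hides the support in a sparse negative spike of the Hessian. Such spikes were used for conditional lower bounds in sparse regression in \cite{KKMR24}.

\begin{Thm}\label{thm-lower2}
Let $\theta_2\leq\delta<1$. A deterministic method that succeeds on every instance touches more than $n-2k$ indices on some instance. A randomized method that never touches more than $h\leq n-2k$ indices succeeds with probability at most $(h+2)k/n$ on some instance.
\end{Thm}
\emph{Proof.} For a set $S$ of size $k$, define
\[
x=\frac{\one_S}{\sqrt k},\qquad G=\frac12(I-xx^T)+\frac1{2tk}\one\one^T,\qquad A=G^{1/2}.
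\]
To verify \eqref{rip}, let $|T|=tk$, $\alpha=|T\cap S|/k\leq1$ and $u=\one_T/\sqrt{tk}$. The principal submatrix of $2G-I$ on $T$ is $uu^T-x_Tx_T^T$, so its eigenvalues are at most $1$. Its nonzero eigenvalues are roots of
\[
\chi(z)=z^2-(1-\alpha)z-\alpha+\alpha^2/t .
\]
This polynomial is strictly decreasing on $(-\infty,0]$, and
\[
\chi(-\theta_1)=(1-\alpha)\Big(1+\theta_1-\frac{1+\alpha}t\Big)\geq0 .
\]
So no eigenvalue is below $-\theta_1$. The principal submatrix of $G$ thus has its spectrum in $[(1-\theta_1)/2,1]$, and \eqref{rip} follows from \eqref{equiv}.

We have $Gx=\one/(2t\sqrt k)$ and $x^TGx=1/(2t)$. If $z$ vanishes on $S$, then $Gz=z/2+\langle\one,z\rangle\one/(2tk)$. Hence, at such points, $f(z)$ and $\nabla f(z)$ are given by formulas that do not involve $S$.

Take a deterministic method that touches at most $h\leq n-2k$ indices, and answer its evaluations by these formulas. Let $U$ be the set it touches and $\widehat x$ its output. This is its actual run for every $S$ disjoint from $U$. There are two disjoint such sets, and their vectors $x$ are at distance $\sqrt2$. So the method fails on one of them.

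Now draw $S$ uniformly. It meets $U$ with probability at most $hk/n$. If $\widehat x$ is within $1/2$ of the vectors of both $S$ and $S'$, then $|S\cap S'|\geq k/2$. For fixed $S'$, Markov's inequality bounds the probability of this overlap by $2k/n$. The success probability is therefore at most $(h+2)k/n$. For a randomized method, apply this to each value of its random seed and average. ~~$\Box$

The next theorem shows that the $O(k)$ evaluations of PHP cannot be reduced, for deterministic methods, anywhere in $(\theta_1,\theta_2)$. It also gives the $\ell_1$ bound a meaning that is independent of $\ell_1$ minimization. The matrices in part (ii) have the form used in \cite{DG09,CZ14}. Their null vector is chosen after the method has run, by the vertex rounding argument of \cite{BF81}.

\begin{Thm}\label{thm-first}
\begin{itemize}
\item[\rm(i)] Let $\delta<\theta_1$ and $\varepsilon>0$. There are $C=C(t,\delta,\varepsilon)$ and a deterministic method that achieves $\|\widehat x-x\|_2\leq\varepsilon\|x\|_2$ on every instance, using at most $C$ evaluations, all at $Ck$-sparse points.
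\item[\rm(ii)] Let $\theta_1<\delta<1$. There is $c=c(t,\delta)>0$ such that, for $k\geq1/c$, every deterministic method making at most $ck$ evaluations fails on some instance. The evaluated points may be arbitrary.
\end{itemize}
\end{Thm}
\emph{Proof.} (i) If $y=0$, output $0$. Otherwise scale so that $\|y\|_2=1$, which gives $1\leq\|x\|_2\leq D$. Let $\eta$ be small, with $1/\eta$ an integer. For each $a\in\{\eta,2\eta,\dots,D\}$, run $M=(3D/\eta)^2$ steps of Lemma \ref{lem-avg} with $L=A$, $r=y$ and
\[
\mathcal D=\{w:~\|w\|_0\leq k,~\|w\|_2\leq D,~\|w\|_1\leq a\sqrt k\}.
\]
Each step needs one evaluation at an $Mk$-sparse point, and only the $k$ largest entries of the gradient. If $a\sqrt k\geq\|x\|_1$, then $x\in\mathcal D$ and $\|y-Ae_M\|_2\leq\eta$. Output $e_M$ for the least $a$ at which this residual bound holds. Then $\|e_M\|_1\leq\|x\|_1+\eta\sqrt k$, and Lemma \ref{lem-CZ} gives $\|e_M-x\|_2=O(\eta)$. This is at most $\varepsilon\|x\|_2$ for small $\eta$.

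(ii) Put $\pi=1-\theta_1$, so that $1/(2t)\leq\pi<0.3$. Let
\[
l=\lfloor ck\rfloor+1\leq2ck,\qquad n_0=\lfloor(k-l)/\pi\rfloor\leq n,\qquad b=\pi\one_{\{1,\dots,n_0\}} .
\]
Answer the evaluations of the method with the function $\frac12\|z-b\|_2^2$, and record its at most $l-1$ points $z^j$. Consider the polytope
\[
\mathcal P=\big\{x\in[0,1]^{n_0}\times\{0\}^{n-n_0}:~\langle x-b,b\rangle=0,~\langle x-b,z^j\rangle=0\text{ for all }j\big\},
\]
which contains $b$. Apart from the box, it is defined by at most $l$ equations. So a vertex $x$ has at most $l$ entries in $(0,1)$. Its entries sum to $\pi n_0\leq k-l$, and hence it is $k$-sparse. With $v=x-b$ we also have
\[
\pi n_0-l\leq\|x\|_2^2\leq\pi n_0,\qquad\|v\|_2^2=\|x\|_2^2-\pi^2n_0\leq\pi(1-\pi)n_0 .
\]
In particular, $\|v\|_2^2>\|x\|_2^2/4$ when $c$ is small.

Associate with this vertex the matrix $A=I-vv^T/\|v\|_2^2$. Then $y=Ax=b$, $Ab=b$ and $Az^j=z^j$. Every answer given is therefore correct for $(A,x)$. Clearly $\|Az\|_2\leq\|z\|_2$. At least $n_0-l$ entries of $v$ have magnitude at least $\pi$. So a unit vector $z$ with support $T$, $|T|\leq tk$, satisfies
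\[
\|Az\|_2^2\geq\frac{\|v_{\overline T}\|_2^2}{\|v\|_2^2}\geq\frac{(n_0-l-tk)\pi}{n_0(1-\pi)} .
\]
As $c\to0$, the right side tends to $\pi(1-t\pi)/(1-\pi)=\gamma$, uniformly in $k\geq1/c$. Since $\lambda<\gamma$, every vertex gives a valid instance once $c$ is small.

The method has the same output $\widehat x$ on all these instances. Write $b$ as the mean of a random vertex $x$. Then
\[
\E\|\widehat x-x\|_2^2\geq\E\|x-b\|_2^2>\tfrac14\,\E\|x\|_2^2,
\]
so the method fails at some vertex. ~~$\Box$

Theorems \ref{thm-main}, \ref{thm-lower2} and \ref{thm-first} combine into three phases.

\begin{Cor}
Fix an integer $t\geq2$, a bound $\delta\in(0,1)$ and an accuracy $\varepsilon\in(0,1/2]$. Let $k$ be sufficiently large and $n\geq2tk$. Among deterministic methods that evaluate only at $O(k)$-sparse points, the least worst-case number of evaluations that guarantees $\|\widehat x-x\|_2\leq\varepsilon\|x\|_2$ is
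\[
O(1)\ \text{ if }\delta<\theta_1,\qquad\Theta(k)\ \text{ if }\theta_1<\delta<\theta_2,\qquad\Omega(n/k)\ \text{ if }\delta\geq\theta_2 .
\]
\end{Cor}

\begin{Rem}
The matrices in the lower bounds are square, but the obstruction persists for $m\ll n$. Take their direct sum with a fixed matrix that has $\delta_{tk}\leq\delta$ and $O(k\log n)$ rows \cite{BDDW08}. The proofs then apply with $n$ replaced by the size of the square block. For $\delta\geq\theta_2$ and $Ck\log n\leq m\leq n$, a deterministic method must thus touch $\Omega(m)$ indices. These bounds concern the methods of Definition \ref{def-oracle}. They do not restrict the running time of algorithms that read all of $A$.
\end{Rem}

\section{Conclusions}\label{sec-concl}

For every integer $t\geq2$, the number $\theta_2=(1+\theta_1)/(3-\theta_1)$ is the exact restricted isometry threshold for methods that touch $O(k)$ coordinates. Below it, PHP gives exact and stable recovery from $O(k)$ Hessian columns. At and above it, no choice of direction, stepsize or thresholding rule gives a uniform guarantee with a number of touched coordinates that is independent of $n$. For deterministic methods, the $\ell_1$ bound $\theta_1$ is the point at which a bounded number of gradients stops being enough for fixed accuracy.

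We have not determined the thresholds for nonintegral $t$, or the number of evaluations that randomized methods need between $\theta_1$ and $\theta_2$. Nor do we know whether the factor $2^{O(k)}$ in the running time can be removed throughout this interval.

\end{document}
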